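\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BOS}{\langle\mathrm{BOS}\rangle}
\newcommand{\COPY}{\langle\mathrm{COPY}\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\png}{p_{n\text{-gram}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{One Separator Is Enough:\\
A Short Proof that Transformers Can Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

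\begin{abstract}
Copying from the context is a basic task that separates transformers from
models with a fixed-size state. Jelassi, Brandfonbrener, Kakade and Malach
proved that a depth-2 transformer of dimension $O(n\log D)$ copies strings of
length up to $D^n$ over $D$ letters, provided that no $n$-gram repeats. Much
of their proof concerns the start of the string, which they handle with three
families of ReLU gates. We show that all of these gates can be removed if the
two special tokens share one embedding of large norm. The resulting model uses
attention only, and its analysis consists of one two-case lemma and one
softmax estimate. It keeps the original positional encoding, depth, dimension
bound and range of lengths. The same proof also gives dimension $3(n+1)$,
independently of $D$.
\end{abstract}

\section{Introduction}

A transformer can copy a string by a simple rule: find the earlier occurrence
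of the last $n$ tokens, and output whatever came next. \citet{jelassi2024}
proved that two layers suffice to implement this rule. Random strings of
length exponential in $n$ rarely repeat an $n$-gram, so a small transformer
can copy strings far too long to fit in the state of a small recurrent model.

The difficulty in their proof lies at the boundary. When copying begins, there
is no full $n$-gram of output to look up. Also, the first input positions have
fewer than $n$ predecessors, so their attention windows are cut short and
their keys are corrupted. The original construction uses one family of ReLU
gates to erase the corrupted keys, a second to mark the first $n$ input
positions, and a third to mark the first $n$ output positions. The marks occupy
extra coordinates and drive a separate, positional lookup. The verification
takes four lemmas and seven internal claims.

In this paper we show that the plain lookup can handle the boundary by itself.
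We give $\BOS$ and $\COPY$ the same embedding, so that the input and its copy
both start with a separator $\#$, and we make this embedding long enough that
a match of separators scores $2n$. A corrupted key is harmless at any position
holding a letter: its corrupted entries average the separator with at least one
letter, so they earn at most half of that score. The other half outweighs all
letter matches together. The one remaining position is $\BOS$, and attention
paid to it cannot affect which letter wins.

With this change the MLPs have nothing to do, and the proof reduces to
comparing sums of $n$ nonnegative numbers. Section~\ref{sec:upper} lists all
the weights. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire
verification, which uses no outside results.

\section{Theory: Representational Capacity}

We first recall the model of \citet{jelassi2024}, then give the construction
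and its guarantees. For completeness we also record their lower bound for
state space models.

\subsection{Setting}

The tokens are $D\ge2$ \emph{letters} and two special tokens, $\BOS$ and
$\COPY$. Positions are numbered from $0$, and $\log$ has base $2$.

\paragraph{Transformers.}
Tokens are embedded by a map $\Psi$ into $\mathbb{R}^d$. A \emph{Hard-ALiBi
head} has matrices $W_q,W_k,W_v$ and a window
$m\in\{1,2,\dots\}\cup\{\infty\}$. On input vectors $y_0,y_1,\dots$, its
output at position $i$ is the average of the values $W_vy_j$ over
$\max(0,i-m+1)\le j\le i$, with weights proportional to
$\exp\ip{W_qy_i,W_ky_j}$. The model has no other positional information.

A \emph{block} concatenates the outputs of its heads and applies an MLP
$y\mapsto U_1\,\mathrm{ReLU}(U_2y)$ at each position. The \emph{depth} is the
number of blocks, and the \emph{dimension} is the length of the concatenated
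output. A linear map of the final vector gives one logit per token. The token
with the largest logit is appended to the context, and the process repeats.

\paragraph{The copy task.}
A model \emph{copies} a string of letters $x=x_1\cdots x_L$ if the first $L$
tokens it generates from the prompt $\BOS\,x\,\COPY$ are $x_1,\dots,x_L$. A
\emph{copy distribution} $\cD_L$ is any distribution on such prompts with
$|x|=L$. We write $\err_{\cD_L}(H)$ for the probability that the model $H$
fails to copy.

\subsection{Attention alone can copy inputs of exponential length}
\label{sec:upper}

Fix $n\ge1$.

\paragraph{Embedding: one heavy separator.}
Assign to each letter $a$ a unit vector $c_a\in\mathbb{R}^{d-1}$ with
nonnegative entries, so that $\ip{c_a,c_{a'}}\le1-\gamma$ for all $a\ne a'$
and some $\gamma\in(0,1]$. Concretely, write $a$ with $b=\lceil\log D\rceil$
bits, append their complements and divide by $\sqrt b$. This gives $d=2b+1$
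and $\gamma=1/b$. Set
\begin{equation}\label{eq:embedding}
  \Psi(a)=(0,c_a),\qquad
  \Psi(\BOS)=\Psi(\COPY)=(\sqrt{2n},0,\dots,0).
\end{equation}
From now on we write $\#$ for both special tokens.

\paragraph{Construction: lookup without gates.}
Let $z_0,z_1,\dots$ be the context. The first block has $n+1$ heads, with
windows $m=1,\dots,n+1$ and with $W_q=W_k=0$, $W_v=I$. At position $j$, head
$m$ outputs the mean $h_m(j)$ of the embeddings in its window. Following
\citet{jelassi2024}, put $g_0=h_1$ and $g_t=(t+1)h_{t+1}-t\,h_t$ for
$1\le t\le n$. Then
\begin{equation}\label{eq:lags}
  g_t(j)=
  \begin{cases}
    \Psi(z_{j-t}) & \text{if } t\le j,\\[2pt]
    \frac{1}{j+1}\bigl(\Psi(z_0)+\dots+\Psi(z_j)\bigr) & \text{if } t>j.
  \end{cases}
\end{equation}
Indeed, in the first case the two window sums differ by one term, and in the
second case both windows cover the whole prefix.

The second block has a single head, with window $\infty$. Its query at $i$,
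key at $j$ and value at $j$ are
\begin{equation}\label{eq:head}
  \tau\bigl(g_0(i),\dots,g_{n-1}(i)\bigr),\qquad
  \bigl(g_1(j),\dots,g_n(j)\bigr),\qquad
  g_0(j)=\Psi(z_j),
\end{equation}
where $\tau=\gamma^{-1}\ln(4D^n/\gamma)$. These are linear functions of
$(h_1,\dots,h_{n+1})$, so after padding with zeros they define square matrices
$W_q,W_k,W_v$ of size $(n+1)d$.

Both MLPs have $U_1=U_2=I$. All head outputs have nonnegative entries, so the
MLPs act as the identity. If $o\in\mathbb{R}^d$ is the output of the second
block without its padding, the logit of a letter $a$ is $\ip{\Psi(a),o}$. The
special tokens have logit $0$. Call this transformer $\cT$.

\paragraph{Guarantees.}
The lookup can fail only when an $n$-gram occurs twice.

\begin{definition}
An \emph{$n$-gram} is a run of $n$ consecutive letters. It is \emph{repeated}
in $x$ if it occurs at two different starting positions, possibly with
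overlap. Let $\png(\cD_L)$ be the probability under $\cD_L$ that $x$ has a
repeated $n$-gram.
\end{definition}

\begin{theorem}\label{thm:upper}
For every $n\ge1$, the depth-2 transformer $\cT$, of dimension
$(n+1)(2\lceil\log D\rceil+1)=O(n\log D)$, copies every string of length
$n\le L\le D^n$ that has no repeated $n$-gram. Hence, for all these $L$ and
every copy distribution $\cD_L$,
\[
  \err_{\cD_L}(\cT)\le\png(\cD_L).
\]
\end{theorem}

\begin{remark}[Relation to the original statement]
This is Theorem~2.3 of \citet{jelassi2024}, with the hypothesis $L\ge2n$
relaxed to $L\ge n$. Two details of the printed statement need comment. First,
it has a strict inequality, which must be read as $\le$: the right side is $0$
for a point mass on a string with no repeated $n$-gram. Second, their
definition of $\png$ speaks of $n$ tokens, but its displayed formula compares
runs of $n+1$ tokens. That reading follows from Theorem~\ref{thm:upper} with
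$n+1$ in place of $n$, since $2n\le L\le D^n$ implies $n+1\le L\le D^{n+1}$.
\end{remark}

\begin{remark}[Dimension independent of the alphabet]
The proof uses only the stated properties of the vectors $c_a$. Any $D$
distinct points on the unit circle in the nonnegative quadrant have these
properties for some $\gamma\in(0,1]$. So the theorem also holds with dimension
$3(n+1)$. The advantage of the binary code is that it needs less precision.
\end{remark}

We recover the two further claims that accompany the original theorem, on
uniform strings and on finite precision.

\begin{corollary}\label{cor:uniform}
For every $L\ge1$ and $\epsilon\in(0,1)$, some depth-2 transformer of
dimension $O(\log(L/\epsilon)+\log D)$ has error less than $\epsilon$ on
uniformly random strings of length $L$.
\end{corollary}

\begin{proposition}\label{prop:precision}
Let $N=D^n$ be the maximum length. Theorem~\ref{thm:upper} remains true when
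the parameters and activations of $\cT$ are rounded to $O(\log\log N)$ bits,
in the sense specified in Appendix~\ref{app:precision}.
\end{proposition}

\subsection{State space models need memory linear in the length}

A \emph{generalized state space model} (GSSM) has a finite state set $\cS$ and
a fixed initial state. Its next state is a function of the current state and
the token read, and its output token is a function of the state. The other
half of the separation is a counting bound.

\begin{theorem}[\citealp{jelassi2024}]\label{thm:lower}
For the uniform copy distribution $\cD_L$, every GSSM $H$ with state set $\cS$
satisfies $\err_{\cD_L}(H)\ge1-|\cS|/D^L$.
\end{theorem}

Thus error at most $1/2$ requires $\log|\cS|\ge L\log D-1$ bits of state.

\section{Related Work}

The closest work is \citet{jelassi2024}, and we know of no other proof of
their theorem for this architecture. We take from them Hard-ALiBi, the
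$n$-gram lookup, the differencing identity~\eqref{eq:lags}, and the use of
binary codes with a sharp softmax. One of their gates also exploits the fact
that $\BOS$ makes up at most half of any prefix of length at least two. The
share of $\BOS$ in a prefix average served earlier as a positional signal in
\citet{kazemnejad2023}. Our contribution is the shared heavy
embedding~\eqref{eq:embedding} and the observation that, with it, the keys
need no correction.

The lookup is a higher-order induction head \citep{elhage2021,olsson2022}.
Such heads have been constructed for predicting Markov chains by
\citet{rajaraman2024}, \citet{ekbote2025} and \citet{dangelo2026}, among
others. The last construction is short, uses attention only, and compares
shifted blocks as in~\eqref{eq:head}. It does not give
Theorem~\ref{thm:upper}: it uses one-hot embeddings and general relative
position biases, and it masks the positions with incomplete contexts by a bias
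chosen for the sequence length. A copying model has to retrieve those very
positions. That work also uses $\BOS$ as an attention sink, a role familiar
from \citet{xiao2024}.

Other positional encodings permit copying by position, even when $n$-grams
repeat. \citet{wen2026} do so for binary strings with two RoPE layers.
\citet{guo2026} do so with rotations of the values at prime periods, which
measure the distance from the latest of $\BOS$ and $\COPY$. The two delimiters
thus play parallel roles in their construction, as they do in ours. Both
results rely on rotations that a Hard-ALiBi model does not have.

\section{Discussion}

Starting a copy and continuing it can be done by the same inner product.
While the separator is among the last $n$ tokens, it dominates the score and
aligns the output with the start of the input. Once it leaves the query, the
letters take over. The construction retains the limitation of the original: it
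gives no guarantee on strings with repeated $n$-grams. It is also only a
statement about representation, and we have not tested whether trained models
treat their separators in this way.

\appendix

\section{Proofs -- Upper Bound}

Let $x$ have length $n\le L\le D^n$ and no repeated $n$-gram. Suppose that $k$
letters have been copied correctly, where $0\le k<L$. The context is then
\[
  z_0z_1\cdots z_i=\#\,x_1\cdots x_L\,\#\,x_1\cdots x_k,\qquad i=L+1+k,
\]
and the next token should be $z_{k+1}=x_{k+1}$. By~\eqref{eq:lags}
and~\eqref{eq:head}, the second block gives position $j$ the score $\tau s_j$,
where
\begin{equation}\label{eq:score}
  s_j=\sum_{t=1}^n\ip{\Psi(z_{i+1-t}),\,g_t(j)}.
\end{equation}
Since $L\ge n$, the query tokens $z_{i+1-n},\dots,z_i$ all come after $z_0$.

\subsection{Technical Lemma}\label{app:lemma}

\begin{lemma}\label{lem:gap}
If $1\le j\le i$ and $j\ne k+1$, then $s_j\le s_{k+1}-\gamma$.
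\end{lemma}

\begin{proof}
By~\eqref{eq:lags}, each $g_t(j)$ is an embedding or an average of embeddings.
So each term of~\eqref{eq:score} whose query token is a letter lies in
$[0,1]$.

\emph{Case $k<n$.} The query contains exactly one $\#$, at $t=k+1$. Its term
is
\[
  \ip{\Psi(\#),g_{k+1}(j)}=
  \begin{cases}
    2n/(j+1)\le n & \text{if } 1\le j\le k,\\
    2n & \text{if } j=k+1,\\
    0 & \text{if } k+1<j\le i,
  \end{cases}
\]
where the last line holds because $1\le j-k-1\le L$. Hence $s_{k+1}\ge2n$,
while $s_j\le n+(n-1)$ for the other $j\ge1$.

\emph{Case $k\ge n$.} The query tokens are the letters $x_{k-n+1}\cdots x_k$,
so $s_{k+1}=n$. Suppose that $1\le j\le i$ and $s_j>n-\gamma$. Then every term
of~\eqref{eq:score} exceeds $1-\gamma$. This forces $j>n$, since otherwise the
term $t=j$ pairs a letter with $\Psi(z_0)$ and is $0$. It then forces
$z_{j-n}\cdots z_{j-1}=x_{k-n+1}\cdots x_k$. This $n$-gram occurs once in $x$
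and contains no $\#$, so its only occurrences in the context end at positions
$k$ and $i$. As $j-1<i$, we get $j=k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

\begin{proof}
Put $w_j=e^{\tau(s_j-s_{k+1})}$ and $Z=\sum_{j=0}^iw_j$. Since $\Psi(z_0)$ is
orthogonal to every letter embedding, the logit $\ell(a)$ of a letter $a$
satisfies
\[
  Z\,\ell(a)=\ip{\Psi(a),\Psi(x_{k+1})}
  +\sum_{1\le j\le i,\ j\ne k+1}w_j\ip{\Psi(a),\Psi(z_j)}.
\]
By Lemma~\ref{lem:gap} and $i\le2D^n$, the last sum lies between $0$ and
$2D^ne^{-\tau\gamma}=\gamma/2$. Therefore
\begin{equation}\label{eq:margin}
  Z\,\ell(x_{k+1})\ge1,\qquad
  Z\,\ell(a)\le1-\gamma/2\quad\text{for } a\ne x_{k+1}.
\end{equation}
The special tokens have logit $0$, so $\cT$ outputs $x_{k+1}$. By induction on
$k$, it copies $x$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}

\begin{proof}
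We use the union bound of \citet{jelassi2024}. Fix two starting positions and
reveal $x$ from left to right. The two $n$-grams agree exactly when each
letter of the later one equals a specified letter revealed before it. This has
probability $D^{-n}$, so $\png(\cD_L)<L^2D^{-n}$. Now apply
Theorem~\ref{thm:upper} with $n=\min\{L,\lceil\log_D(L^2/\epsilon)\rceil\}$,
which satisfies $n\le L\le D^n$. If $n=L$, no $n$-gram can repeat. Otherwise
$L^2D^{-n}\le\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:precision}}\label{app:precision}

\citet{jelassi2024} state their precision bound as a remark, without fixing a
model of arithmetic. We use the following one. Every parameter is rounded to
the nearest multiple of a power of two $\delta$. Every matrix--vector product,
inner product and softmax-weighted average is evaluated exactly on its rounded
inputs, and the result is rounded in the same way.

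\begin{proof}
We first bound the margin. We have $g_t(0)=\Psi(\#)$ for every $t$, so
$s_0=2n$ if $k<n$ and $s_0=0$ otherwise. In both cases $s_0\le s_{k+1}$. Thus
$Z\le2+\gamma/2\le3$, and by~\eqref{eq:margin} the correct logit wins by at
least $\gamma/6=1/(6b)$.

Since $\tau=O(nb^2)$, some $B\ge2$ that is polynomial in $nb$ bounds the
dimension and the absolute values of all parameters, scores and activations.
Suppose that the inputs of an operation have entrywise error at most
$\eta\in[\delta,1]$. An inner product, or an entry of a matrix--vector
product, then has error at most $3B^2\eta$. In a softmax average each weight
changes by a factor in $[e^{-2\eta},e^{2\eta}]$, so the error is at most
$(e^{2\eta}-1)B+\eta\le8B\eta$, whatever the number of positions. ReLU does not
increase errors. Including the final rounding, each operation has output error
at most $9B^2\eta$.

The computation consists of a constant number of successive stages of such
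operations. Hence some $\delta=B^{-O(1)}$ keeps all errors below $1/(12b)$ and
leaves every prediction unchanged. Each stored number then takes
$O(\log(B/\delta))=O(\log\log N)$ bits.
\end{proof}

\section{Proofs -- Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
This is the argument of \citet{jelassi2024}. The state reached after the
prompt determines the next token, hence the next state, and so the whole
generated string. The model can therefore generate at most $|\cS|$ different
strings of length $L$, and it copies at most $|\cS|$ of the $D^L$ equally
likely inputs.
\end{proof}

\end{document}
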